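# On the Undecidability of the Existence of Minimal Exhausters

Claude

*Autonomous unpublished manuscript*

We ask which positively homogeneous functions on $\mathbb R^n$ have a minimal upper (lower) exhauster. For every $n\ge 48$ we prove that the parameter sets on which one-parameter semialgebraic families of continuous functions have a minimal exhauster are exactly the analytic sets. For a single such function with rational coefficients the question is $\Sigma^1_1$-complete. In these dimensions there is therefore neither an algorithm nor a Borel criterion for existence, and a function may have minimal exhausters but no computable one. Each of our examples is Lipschitz and is the maximum of a concave function and a fixed piecewise linear function.

## 1. Introduction

Exhausters were introduced by Demyanov [5], [6] as dual objects for positively homogeneous (p.h.) functions, above all for directional derivatives of nonsmooth functions. For a nonempty compact set $C\subset\mathbb R^n$ put
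$$\sigma_C(g)=\max_{v\in C}(v,g),\qquad \mu_C(g)=\min_{v\in C}(v,g).$$
A family $E$ of nonempty compact convex sets is an *upper exhauster* of a p.h. function $h:\mathbb R^n\to\mathbb R$ if
$$h(g)=\inf_{C\in E}\sigma_C(g)\quad\forall g\in\mathbb R^n, \tag{1}$$
and a *lower exhauster* of $h$ if
$$h(g)=\sup_{C\in E}\mu_C(g)\quad\forall g\in\mathbb R^n. \tag{2}$$

A function has many exhausters, and one would like to use one in which no set can be discarded or made smaller. Roshchina [16] introduced this notion of minimality and gave necessary conditions for it. Her paper ends with three problems: whether a minimal exhauster is unique, how to compute one, and the fact that one need not exist, for which she suggested the example $h(g)=-\|g\|$.

Grzybowski, Pallaschke and Urbański [9] showed that uniqueness fails and characterized minimality for finite exhausters. Further reduction techniques and minimality tests can be found in [1], [8], [17] and [19]. Gorokhovik [7] proved that an upper semicontinuous p.h. function is the infimum of its minimal sublinear majorants. Thus the individual sets can always be made minimal, and the difficulty lies in discarding the superfluous ones. To our knowledge, the functions that have a minimal exhauster have not been described. For quasidifferentials the problem does not arise, since every pair of compact convex sets is equivalent to a minimal pair [14].

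In this paper we determine the complexity of the existence problem in every dimension $n\ge48$. The usual properties of semialgebraic functions are decidable by the Tarski–Seidenberg theorem, and in a one-parameter family they hold on a finite union of points and intervals. The existence of a minimal exhauster can hold on an *arbitrary analytic set* of parameters (Theorem 2.5). It is also $\Sigma^1_1$-complete, and so strictly harder than the halting problem (Theorem 2.6). Both results come with matching upper bounds. They already hold for functions with a finite lower exhauster.

Two related covering problems should be mentioned. Minimal subcovers of abstract infinite families are studied in [3]. Covering a polygon by a prescribed number of convex sets is complete for the existential theory of the reals [2], and hence decidable. We borrow several standard devices: lifting to a paraboloid, Minsky's counter machines [12], recurrence conditions as a source of $\Sigma^1_1$-hardness (Harel [10]), and storing an oracle in the digits of a real constant (as in [18]).

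Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. The symbols $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{int}$ denote convex hull, closure and interior. We refer to [4] for semialgebraic sets, to [11] for analytic sets and to [15] for computability.

The paper is organized as follows. Section 2 contains the definitions and the main theorems. In Section 3 we describe the minimal exhausters of a special class of functions. In Section 4 we give a necessary and a sufficient condition for their existence, and in Section 5 we encode computations in these conditions. The main theorems are proved in Section 6, and Section 7 is a summary.

## 2. The existence problem for minimal exhausters

**Definition 2.1 ([16]).** An upper (lower) exhauster $E$ of $h$ is *minimal by inclusion* if no proper subfamily of $E$ is an upper (lower) exhauster of $h$. It is *minimal* if it is the only upper (lower) exhauster of $h$ each of whose members is contained in a member of $E$.

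We call a nonempty compact convex set $C$ a *majorant* of $h$ if $\sigma_C\ge h$. It is a *minimal majorant* if it contains no other majorant.

**Lemma 2.2.** *An upper exhauster is minimal if and only if it is minimal by inclusion and consists of minimal majorants.*

**Proof.** A minimal exhauster is clearly minimal by inclusion. Its members are minimal majorants, since replacing a member by a smaller majorant gives another exhauster. Conversely, if $E$ consists of minimal majorants, then any exhauster whose members lie in members of $E$ is a subfamily of $E$. □

By the separation theorem, nonempty compact convex sets $B$ and $C$ satisfy
$$\sigma_C\ge\mu_B\iff C\cap B\ne\emptyset. \tag{3}$$
For comparison with the main results, we first treat a class in which the existence problem has an elementary answer.

**Proposition 2.3.** *Let $h=\max\{\sigma_Q,\mu_B\}$, where $Q$ and $B$ are disjoint nonempty compact convex sets, and let $\Gamma=\{g\mid\mu_B(g)>\sigma_Q(g)\}$. Let $X_0$ be the set of points that are the unique minimizer of $(\cdot,g)$ on $B$ for some $g\in\Gamma$, and let $X=\operatorname{cl}X_0$. Then $h$ has a minimal upper exhauster if and only if the isolated points of $X$ are dense in $X$.*

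**Proof.** By (3), every minimal majorant has the form $C_b=\operatorname{co}(Q\cup\{b\})$ with $b\in B$. Distinct points $b$ give distinct sets. If $b\in X_0$ corresponds to $g\in\Gamma$ and $b'\in B\cap C_b$, then $(b',g)\le(b,g)$, so $b'=b$. Hence $C_b$ is a minimal majorant for $b\in X_0$.

Since $\mu_B$ is differentiable almost everywhere, $\mu_X=\mu_B$ on $\operatorname{cl}\Gamma$. The open convex set $\{\mu_X>\sigma_Q\}$ therefore contains $\Gamma$ and misses its boundary, so it equals $\Gamma$. It follows that $\{C_b\mid b\in S\}$ is an exhauster of $h$ if and only if $X\subset\operatorname{cl}S$. A set $S$ with this property is minimal by inclusion exactly when it consists of isolated points of $X$. Such points belong to $X_0$, and Lemma 2.2 applies. □

If $Q$ and $B$ intersect, then $h=\sigma_Q$ has the minimal exhauster $\{Q\}$. For semialgebraic $Q$ and $B$ the condition of the proposition says that $X$ is finite, which is decidable.

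**Example 2.4.** For $h(g)=\max\{0,\ g_3-\sqrt{g_1^2+g_2^2}\}$ the set $X$ is a circle, so $h$ has no minimal upper exhauster. □

We now add one more term to the maximum, a minimum of two linear functions. For $g=(x,\xi,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ let
$$h(x,\xi,z)=\max\Big\{\tfrac12\sigma_W(x,\xi),\ \ \mu_B(x)+z,\ \ -|\xi|-z\Big\}, \tag{4}$$
where $W$ is a polytope and $B$ is a compact convex set. Such a function is Lipschitz and is a difference of sublinear functions. It has a finite lower exhauster, consisting of a copy of $B$, a segment and finitely many points.

Recall that a set of reals is *analytic* if it is empty or is a continuous image of $\mathbb N^{\mathbb N}$. Equivalently, it is a projection of a Borel set. Every Borel set is analytic, but not conversely.

**Theorem 2.5.** *Let $n\ge48$. For a set $A\subset[0,1]$ the following are equivalent.*

(i) *$A$ is analytic.*

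(ii) *There is a semialgebraic function $(a,g)\mapsto h_a(g)$ on $[0,1]\times\mathbb R^n$, with real coefficients, such that every $h_a$ is continuous and p.h. and*
$$A=\{a\in[0,1]\mid h_a\text{ has a minimal upper exhauster}\}.$$

*In (ii) all the functions $h_a$ can be taken of the form (4), with a polytope $W$ that depends only on $n$.*

We say that a function is *defined over $\mathbb Q$* if its graph is given by a Boolean combination of polynomial inequalities with rational coefficients. A decision problem is $\Sigma^1_1$ if it can be written as "there exists $Z\subset\mathbb N$ such that $\Phi$", where $\Phi$ is arithmetical, that is, quantifies over integers only. It is *$\Sigma^1_1$-complete* if, in addition, every $\Sigma^1_1$ problem has a computable many-one reduction to it.

**Theorem 2.6.** *Let $n\ge48$. The problem of deciding whether a continuous p.h. function on $\mathbb R^n$ defined over $\mathbb Q$ has a minimal upper exhauster is $\Sigma^1_1$-complete. In particular, it is undecidable. This remains true for functions of the form (4).*

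Call an exhauster *hyperarithmetical* if it has an enumeration $C_1,C_2,\dots$ for which the set $\{(k,g,r)\in\mathbb N\times\mathbb Q^n\times\mathbb Q\mid\sigma_{C_k}(g)<r\}$ is hyperarithmetical. This includes every exhauster whose members can be listed and approximated by an algorithm.

**Corollary 2.7.** *Let $n\ge48$.*

(a) *In the space of continuous p.h. functions on $\mathbb R^n$, with the uniform norm on the unit sphere, the functions that have a minimal upper exhauster form an analytic set that is not Borel.*

(b) *Some function of the form (4) defined over $\mathbb Q$ has a minimal upper exhauster but no hyperarithmetical minimal upper exhauster.*

(c) *One can effectively construct a function of the form (4), defined over $\mathbb Q$, that has a minimal upper exhauster if and only if ZFC is consistent.*

The symmetric statements hold for lower exhausters, because the lower exhausters of $h$ are the upper exhausters of $g\mapsto-h(-g)$. From now on all exhausters are upper ones.

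## 3. Minimal exhausters of a maximum of three functions

Let $m=n-2$, and let $h$ be given by (4) with $B\subset\mathbb R^m$ and $W\subset\mathbb R^m\times[-1,1]$. Put $W_t=\{w\mid(w,t)\in W\}$. We assume that
$$W_t\subset W_0\quad\forall t,\qquad B\cap W_1\ne\emptyset,\qquad B\cap W_{-1}\ne\emptyset. \tag{5}$$
By convexity, $W_t$ then decreases as $t$ moves away from $0$ in either direction. For $(b,s)\in B\times[-1,1]$ let
$$C(b,s)=\operatorname{co}\Big(\big(\tfrac12W\times\{0\}\big)\cup\{(b,0,1),\ (0,s,-1)\}\Big).$$
We call $s$ the *label* of the pair $(b,s)$.

**Lemma 3.1.** *The sets $C(b,s)$ are distinct and are exactly the minimal majorants of $h$.*

**Proof.** By (3), a compact convex set is a majorant if and only if it contains $\frac12W\times\{0\}$ and meets both $B\times\{0\}\times\{1\}$ and $\{0\}\times[-1,1]\times\{-1\}$. This means that it contains some $C(b,s)$. The set $C(b,s)$ has just one point with last coordinate $1$ and just one with last coordinate $-1$. Hence none of these sets contains another. □

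For a compact set $F\subset B\times[-1,1]$ put
$$F^+_t=\operatorname{co}\{b\mid(b,s)\in F,\ s\le t\},\qquad F^-_t=\operatorname{co}\{b\mid(b,s)\in F,\ s\ge t\}.$$

**Definition 3.2.** A set $S\subset B\times[-1,1]$ is *complete* if $F=\operatorname{cl}S$ satisfies the following conditions.

(C0) Every extreme point of $B$ is the first component of a pair in $F$.

(C+) $F_t^+\cap W_{\max\{t,0\}}\ne\emptyset$ for all $t\in[-1,1]$.

(C−) $F_t^-\cap W_{\min\{t,0\}}\ne\emptyset$ for all $t\in[-1,1]$.

**Theorem 3.3.** *Under assumption (5), the family $\{C(b,s)\mid(b,s)\in S\}$ is an exhauster of $h$ if and only if $S$ is complete. Consequently, $h$ has a minimal exhauster if and only if some complete set is minimal by inclusion.*

**Proof.** Fix $(x,\xi)$ and write $\sigma=\sigma_W(x,\xi)$ and $u=z+\sigma/2$. Then
$$\sigma_{C(b,s)}(x,\xi,z)-\sigma/2=\max\{0,\ u-\sigma+(b,x),\ s\xi-u\}.$$
This function of $u$ vanishes exactly on the possibly empty interval
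$$J(b,s)=[s\xi,\ \sigma-(b,x)].$$
Similarly, $h(x,\xi,z)-\sigma/2$ is the distance from $u$ to
$$I=[-|\xi|,\ \sigma-\mu_B(x)],$$
and $I\supset[-|\xi|,|\xi|]$ by (5).

The infimum over $S$ equals the minimum over $F=\operatorname{cl}S$. If $J(b,s)$ contains an endpoint of $I$, then $\sigma_{C(b,s)}=h$ for all $u$ beyond that endpoint. Hence $S$ gives an exhauster if and only if
$$I\subset\bigcup_{(b,s)\in F}J(b,s)\qquad\text{for all }(x,\xi). \tag{6}$$

Suppose that (6) holds. Since the right endpoint of $I$ is covered, $\min_{(b,s)\in F}(b,x)=\mu_B(x)$ for all $x$. This gives (C0). Since the left endpoint is covered for $\xi=1$, some pair in $F$ has label $-1$, so all the sets $F_t^+$ are nonempty.

If (C+) fails at $t$, then $F_t^+\times[t,\infty)$ is disjoint from $W$. Strict separation gives $(x,\xi)$ with $\xi\ge0$ and
$$\min_{b\in F_t^+}(b,x)+t\xi>\sigma_W(x,\xi).$$
By continuity we may take $\xi>0$. The point $t\xi\in I$ then lies to the right of $J(b,s)$ for all pairs in $F$ with $s\le t$, and to the left of $J(b,s)$ for those with $s>t$. This contradicts (6). Condition (C−) is symmetric.

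Conversely, let $S$ be complete and $u\in I$. If $u\ge|\xi|$, then (C0) provides $(b,s)\in F$ with $(b,x)=\mu_B(x)$, and $u\in J(b,s)$. Otherwise $u=t\xi$ with $|t|\le1$ and, say, $\xi>0$. By (C+) there are $w\in F_t^+$ and $t'\ge t$ with $(w,t')\in W$. Thus $(w,x)+t\xi\le\sigma$. Hence $(b,x)+u\le\sigma$ for some $(b,s)\in F$ with $s\le t$, that is, $u\in J(b,s)$. For $\xi<0$ we use (C−).

The last assertion follows from Lemmas 2.2 and 3.1. □

## 4. Conditions for the existence of a minimal exhauster

By (C0), every extreme point of $B$ has to receive a label, and the signs of the labels divide the extreme points into two classes. We now choose $B$ and $W$ so that minimality imposes prescribed constraints on this division.

Let $D\ge2$, and let $\omega=e_D$ be the last basis vector of $\mathbb R^D$.

**Definition 4.1.** A *system* consists of a number $\gamma\ge1$ and nonempty compact sets $N\subset H\times H$ and $P^+,P^-\subset H$, where
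$$H=\{y\in\mathbb R^D\mid y_1\ge0,\ \|y\|_\infty\le\gamma\}.$$
A *splitting* is a pair of closed sets $N^+,N^-$ with $N^+\cup N^-=N$. We write $Y^+$ for the projection of $N^+$ to the first factor and $Y^-$ for the projection of $N^-$ to the second.

The splitting is *weak* if, for each sign, $p-\delta\omega\notin\operatorname{co}Y^\pm$ for all $p\in P^\pm$ and $\delta>0$.

It is *strong* if, for each sign and each $y^0\in Y^\pm\cup P^\pm$, some affine function
$$\ell(y)=y_D+a_0+\sum_{i=1}^{D-1}a_iy_i+My_1,\qquad|a_i|\le\gamma\ \ (0\le i<D),\quad M\ge0, \tag{7}$$
vanishes at $y^0$ and is nonnegative on $Y^\pm\cup P^\pm$.

No upper bound is imposed on $M$ in (7). This freedom will let us express a recurrence condition in Section 5.

We associate a function of the form (4) with every system. Regard $\mathbb R^D$ as the hyperplane $y_0=0$ in the space $\mathbb R^{D+1}$ with coordinates $y_0,\dots,y_D$. Put
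$$\kappa=\gamma+2,\qquad o=e_1+2\kappa\omega,\qquad\Omega=3\kappa\omega,$$
$$K=\Big\{(y,\tau)\in\mathbb R^{D+1}\times\mathbb R\ \Big|\ y_1\ge0,\ \ y_D\ge\kappa\Big(|\tau|+\sum_{i=0}^{D-1}|y_i|\Big)\Big\}.$$
The point $\bar o=(o,0)$ is interior to the polyhedral cone $K$. Fix an integer $\beta\ge1$ such that
$$\beta\bar o-\zeta\in\operatorname{int}K\quad\text{whenever }\|\zeta\|_\infty\le12\kappa, \tag{8}$$
and let $\rho=2\kappa(\beta+1)$.

We work with triples $d=(y^+,y^-,\tau)\in\mathbb R^{D+1}\times\mathbb R^{D+1}\times\mathbb R$. Let $\Delta$ be the compact set of all triples
$$(y^+,y^-,1),\ \ (y^+,y^-)\in N;\qquad(2p,\beta'o,2),\ \ p\in P^+;\qquad(\beta'o,2p,2),\ \ p\in P^-,$$
where $\beta'$ ranges over $[\beta,\beta+1]$. Note that no point of $\Delta$ with $\tau=2$ is isolated. Consider the polytope
$$\Pi^+=\{(y,\Omega,\tau)\mid y_1\ge0,\ \tau\le2,\ \|y\|_\infty\le3\kappa+2\rho\tau\}.$$
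Let $\Pi^-$ be its image under the exchange of $y^+$ and $y^-$, and let $\Pi=\operatorname{co}(\Pi^+\cup\Pi^-)$. On $\Pi$ we have
$$y_1^\pm\ge0,\qquad-1\le\tau\le2,\qquad\|y^\pm\|_\infty\le6\kappa+2\rho\tau. \tag{9}$$
Moreover,
$$\Pi\supset\{(y^+,y^-,\tau)\mid y_1^\pm\ge0,\ \|y^\pm\|_\infty\le\rho,\ 1\le\tau\le2\}\supset\Delta, \tag{10}$$
because a point of the middle set is the midpoint of $(2y^+-\Omega,\Omega,\tau)\in\Pi^+$ and $(\Omega,2y^--\Omega,\tau)\in\Pi^-$.

Write $\hat d=(d,\|d\|^2)\in\mathbb R^m$, where $m=2D+4$, and define
$$B=\operatorname{co}\{\hat d\mid d\in\Delta\text{ or }d\text{ is a vertex of }\Pi\}.$$
The listed points lie on a paraboloid, so they are exactly the extreme points of $B$. Deleting the last coordinate maps $B$ onto $\Pi$. Any point of $B$ mapped to $d$ will be called a *lift* of $d$.

For $w=(y^+,y^-,\tau,\cdot)\in\mathbb R^m$ put $\tau(w)=\tau$ and $\pi^\pm w=(y^\pm,\tau)$. Let $R=5\max_{d\in\Pi}\|\hat d\|_\infty$. Fix an integer $\Lambda\ge1$ such that $\Lambda\bar o-\zeta\in K$ whenever $\|\zeta\|_\infty\le R$. Let $W$ be the polytope of all $(w,t)$ such that
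$$|t|\le1,\quad\|w\|_\infty\le R,\quad\tau(w)\le0,\quad\Lambda(1-t)\bar o-\pi^+w\in K,\quad\Lambda(1+t)\bar o-\pi^-w\in K.$$
It depends only on $D$ and $\gamma$. By the choice of $\Lambda$ we have $W_0=\{w\mid\|w\|_\infty\le R,\ \tau(w)\le0\}$ and
$$W_{\pm t}=\{w\in W_0\mid\Lambda(1-t)\bar o-\pi^\pm w\in K\},\qquad0\le t\le1. \tag{11}$$
Lifts of $(0,\Omega,0)$ and $(\Omega,0,0)$ lie in $W_1$ and $W_{-1}$ respectively, so (5) holds.

The function (4) built from these sets $B$ and $W$ is defined on $\mathbb R^{2D+6}$. We call it the *function of the system*.

**Theorem 4.2.** *If the function of a system has a minimal exhauster, then the system has a weak splitting.*

**Proof.** By Theorem 3.3 there is a complete set $S$ that is minimal by inclusion. Let $F=\operatorname{cl}S$. Let $N^+$ consist of the pairs $(y^+,y^-)\in N$ such that, for $d=(y^+,y^-,1)$, we have $(\hat d,s)\in F$ with some $s\le0$. Define $N^-$ in the same way with $s\ge0$. These sets are closed, and they cover $N$ by (C0).

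Assume that this splitting is not weak. By symmetry we may suppose that $p-\delta\omega\in\operatorname{co}Y^+$ for some $p\in P^+$ and $\delta>0$. Together with (C+) and (C−), this gives points
$$q^+\in F_0^+\ \text{ with }\ \pi^+q^+=(p-\delta\omega,1),\qquad q\in F^+_{-1}\cap W_0,\qquad q^-\in F_1^-\cap W_0. \tag{12}$$
The point $d=(2p,\beta o,2)$ is not isolated in $\Delta$. By (C0) there are distinct pairs $(b_k,s_k)\in S$ with $b_k\to\hat d$. We shall show that $(b_k,s_k)$ can be removed from $S$ when $k$ is large.

We first claim that, for large $k$,
$$q^\pm\text{ is a convex combination, with positive weights, of }b_k\text{ and a point }w^\pm\in W_{\pm1}. \tag{13}$$
Choose $\varepsilon\in(0,1/6]$ so small that $(\delta\omega+2\varepsilon p,\ 2\varepsilon)$ satisfies the second inequality defining $K$ strictly. Put $\theta=\frac12+\varepsilon$ and
$$w^+=\frac{q^+-\theta b_k}{1-\theta},\qquad w^-=2q^--b_k.$$
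Both points have maximum norm at most $R$, and both have negative $\tau$-coordinate for large $k$. Next,
$$-(1-\theta)\pi^+w^+\longrightarrow(\delta\omega+2\varepsilon p,\ 2\varepsilon).$$
If $p_1>0$, the $y_1$-coordinate of the left-hand side is eventually positive. If $p_1=0$, it equals $\theta$ times the $y_1^+$-coordinate of $b_k$, which is nonnegative by (9). In both cases $-\pi^+w^+\in K$ for large $k$.

Finally, $-\pi^-w^-\to\beta\bar o-\zeta$, where $\zeta=2\pi^-q^--(0,2)$. Since $q^-\in B$ and $\tau(q^-)\le0$, (9) gives $\|\zeta\|_\infty\le12\kappa$. By (8), $-\pi^-w^-\in K$ for large $k$. Now (13) follows from (11).

Let $\tilde F=\operatorname{cl}(S\setminus\{(b_k,s_k)\})$. It contains every pair of $F$ other than $(b_k,s_k)$. For large $k$ the point $b_k$ is not an isolated point of the set of extreme points of $B$, so $\tilde F$ satisfies (C0). The three convex combinations in (12) involve only finitely many pairs of $F$. Hence (12) also holds for $\tilde F$ when $k$ is large. In particular, $\tilde F$ satisfies (C+) for $t\le0$ and (C−) for $t\ge0$.

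Suppose that $\tilde F_t^+\cap W_t=\emptyset$ for some $t>0$. Take an affine function that is positive on $\tilde F_t^+$ and negative on $W_t$. It is positive at $q^+$ and negative at $w^+\in W_1\subset W_t$, so it is positive at $b_k$ by (13). It is then positive on $F_t^+\subset\operatorname{co}(\tilde F_t^+\cup\{b_k\})$, which contradicts (C+) for $F$. The same argument with $q^-$ and $w^-$ gives (C−) for $t<0$.

Thus $S\setminus\{(b_k,s_k)\}$ is complete, contrary to the minimality of $S$. □

**Theorem 4.3.** *If a system has a strong splitting, then its function has a minimal exhauster.*

**Proof.** We construct a complete set $S=S^+\cup S^-\cup S^0$ in which $S^0$ is finite and no pair of $S^+\cup S^-$ can be removed.

*Step 1. Approximation of the extreme points.* Let $\Delta^+\subset\Delta$ consist of the triples arising from $N^+$ and from $P^+$. Choose a sequence $d_k\in\Delta^+$, $k\ge1$, all of whose tails are dense in $\Delta^+$. Then $\pi^+\hat d_k=\tau_k(y^k,1)$, where $\tau_k\in\{1,2\}$ and $y^k\in Y^+\cup P^+$.

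Put $\eta_k=1/k$. By (10), adding $\tau_k(e_0+\eta_k\omega)$ to the first component of $d_k$ gives a point of $\Pi$. Let $b_k'$ be a lift of that point, and let $b_k=(1-\eta_k)\hat d_k+\eta_kb_k'\in B$. Then $b_k-\hat d_k\to0$ and
$$\pi^+b_k=\tau_k\,(y^k+\eta_ke_0+\eta_k^2\omega,\ 1).$$

Let $\ell_k$ be the function (7) corresponding to $y^k$. Using its coefficients, define the linear functions
$$\lambda_k(y,\tau)=y_D+(a_0+\eta_k^2)\tau-2\eta_ky_0+\sum_{i=1}^{D-1}a_iy_i+My_1,\qquad k\ge1,$$
and let $\lambda_0(y,\tau)=y_D+\kappa\tau$. All these functions are nonnegative on $K$, hence positive on $\operatorname{int}K$. For $k,l\ge1$ we have
$$\lambda_k(\pi^+b_l)=\tau_l\big(\ell_k(y^l)+(\eta_k-\eta_l)^2\big),\qquad\lambda_0(\pi^+b_l)\ge2.$$
Also $\lambda_k(\Omega,\tau)\ge\kappa$ for $k\ge0$ and $|\tau|\le2$.

Rescale each $\lambda_k$ so that $\lambda_k(\bar o)=1$. Then $\lambda_k(\pi^+b_k)=0$ for $k\ge1$. For every $k\ge0$ there is $\chi_k>0$ such that
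$$\lambda_k(\pi^+b_l)\ge\chi_k\quad(l\ne k),\qquad\lambda_k(\Omega,\tau)\ge\chi_k\quad(|\tau|\le2). \tag{14}$$
By (11),
$$\lambda_k(\pi^+w)\le\Lambda(1-t)\qquad\forall w\in W_t,\quad0\le t\le1. \tag{15}$$

*Step 2. The complete set.* Choose numbers $1>\alpha_1>\alpha_2>\dots$ tending to $0$, with $\alpha_{2k-1}<\min\{\chi_0,\chi_k\}$. Put $t_0=-1$ and $t_i=1-\alpha_i/\Lambda$ for $i\ge1$.

Let $f_k$ be a lift of $(\alpha_{2k-1}o,\Omega,0)\in\Pi^+$. Let $f_k'$ be a lift of the triple $(y,\Omega,\tau)$ determined by
$$(y,\tau)=(1+\varepsilon_k)\alpha_{2k}\bar o-\varepsilon_k\pi^+b_k.$$
Here $\varepsilon_k>0$ is so small that this triple lies in $\Pi^+$ and $\pi^+f_k'-\alpha_{2k+1}\bar o\in\operatorname{int}K$. For all $j\ge0$ and $k\ge1$ we then have
$$\lambda_j(\pi^+f_k)=\alpha_{2k-1},\qquad\lambda_j(\pi^+f_k')>\alpha_{2k+1},\qquad\lambda_k(\pi^+f_k')=(1+\varepsilon_k)\alpha_{2k}. \tag{16}$$
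Put
$$S^+=\{(b_k,-1),\ (f_k,t_{2k-2}),\ (f_k',t_{2k-1})\mid k\ge1\}.$$
Define $S^-$ symmetrically from $N^-$ and $P^-$, exchanging $y^+$ with $y^-$ and changing the signs of the labels. Let $S^0$ consist of one pair $(\hat d,s)$ for each vertex $d$ of $\Pi$, with $s=1$ if $d\in\Pi^+$ and $s=-1$ otherwise.

The closure of $S=S^+\cup S^-\cup S^0$ satisfies (C0) by construction. For $t\in[t_{2k-2},t_{2k-1}]$, condition (C+) is witnessed by $f_k\in W_{t_{2k-1}}$. For $t\in[t_{2k-1},t_{2k}]$ it is witnessed by
$$\frac{f_k'+\varepsilon_kb_k}{1+\varepsilon_k}\in W_{t_{2k}},$$
and for $t=1$ by any limit point of $(f_k)$. Condition (C−) is symmetric, so $S$ is complete.

*Step 3. Minimality.* Remove one pair of $S^+$ from $S$. By (15), condition (C+) fails at a point $t\in(0,1)\setminus\{t_1,t_2,\dots\}$ if some $\lambda_j\circ\pi^+$ has infimum greater than $\Lambda(1-t)$ on the first components of the remaining pairs with label at most $t$. Taking the closure adds nothing else, since the labels greater than $t$ do not accumulate at $t$.

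Every pair in $S^-\cup S^0$ either has label $1$ or has $y^+=\Omega$. So these pairs, and the pairs $(b_l,-1)$ with $l\ne j$, are controlled by (14). The finitely many other pairs with label at most $t$ are controlled by (16). There are three cases.

- If $(f_k,t_{2k-2})$ is removed, take $j=0$ and $t$ slightly less than $t_{2k-1}$. The infimum is greater than $\alpha_{2k-1}$, hence greater than $\Lambda(1-t)$ when $t$ is close enough to $t_{2k-1}$.
- If $(f_k',t_{2k-1})$ is removed, take $j=0$ and $t\in(t_{2k-1},t_{2k})$. The infimum is at least $\alpha_{2k-1}>\Lambda(1-t)$.
- If $(b_k,-1)$ is removed, take $j=k$ and $t$ slightly less than $t_{2k}$. The infimum is at least $\min\{\alpha_{2k-1},(1+\varepsilon_k)\alpha_{2k}\}>\alpha_{2k}$, hence again greater than $\Lambda(1-t)$.

Thus no pair of $S^+$ can be removed, and by symmetry no pair of $S^-$ can. This stays true in every complete subset of $S$. Deleting superfluous pairs of the finite set $S^0$ one at a time, we reach a complete set that is minimal by inclusion. It remains to apply Theorem 3.3. □

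## 5. Encoding computations by splittings

Let $O=(-1,\infty)^6$.

**Definition 5.1.** A *machine* consists of finitely many disjoint semialgebraic sets $G_i\subset O$ and vectors $m_{ij}\in\mathbb Z^6$, $j\in\{2,3\}$, such that every $m_{ij}$ has first coordinate $1$ and $G_i+m_{ij}\subset O$. We put $G=\bigcup_iG_i$ and $\varphi_j(c)=c+m_{ij}$ for $c\in G_i$.

A *run* is an infinite sequence $c^0=0,c^1,c^2,\dots$ in $G$ with $c^{k+1}=\varphi_{j_k}(c^k)$, where $j_k\in\{2,3\}$. It is *successful* if its second coordinates $c_2^k$ tend to infinity. It is *stable* if each cube $\{c\mid\|c-c^k\|_\infty\le1/4\}$ is contained in one of the sets $G_i$.

With a machine we associate a system with $D=21$ and $\gamma=10$. Let $U=[0,1]^6$, and let $\iota:O\to(0,1)^6$ be the homeomorphism given by $\iota(c)_i=1/(c_i+2)$. For $u\in U$ define three points of $\mathbb R^{21}=\mathbb R^6\times\mathbb R^6\times\mathbb R\times\mathbb R^6\times\mathbb R\times\mathbb R$:
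$$v_1(u)=(u,0,0,0,0,\|u\|^2),\quad v_2(u)=(u,u,1,0,0,\|u\|^2),\quad v_3(u)=(u,0,0,u,1,\|u\|^2).$$
Put
$$L=3\max\{1,\ \max_{i,j}\|m_{ij}\|_\infty\},\qquad\varepsilon=10^{-5}L^{-2},\qquad\delta(u)=\varepsilon^2u_1^8.$$
For a nonempty set $J\subset\{1,2,3\}$ let
$$p(J,u)=\frac1{|J|}\Big(\sum_{j\in J}v_j(u)+\delta(u)\,\omega\Big).$$
If $p(J,u)\in P^\pm$ and $u_1>0$, then in a weak splitting the points $v_j(u)$, $j\in J$, cannot all belong to $Y^\pm$. The system is
$$N=\{(v_2(u),v_1(u))\mid u\in U\}\ \cup\ \operatorname{cl}\{(v_1(\iota\varphi_j(c)),\ v_j(\iota c))\mid c\in G,\ j=2,3\},$$
$$P^+=\{p(\{1,2\},u)\mid u\in U\}\ \cup\ \{p(\{2\},\iota0)\}\ \cup\ \{v_1(u)+u_2^2\,\omega\mid u\in U,\ u_1=0\},$$
$$P^-=\{p(\{1,2,3\},u)\mid u\in U\}\ \cup\ \{p(\{1\},u)\mid u\in\operatorname{cl}(U\setminus\iota G)\}.$$

**Lemma 5.2.** *If this system has a weak splitting, then the machine has a successful run.*

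**Proof.** The sets $T_j^\pm=\{u\in U\mid v_j(u)\in Y^\pm\}$ are closed. Say that $c\in O$ is *reached* if $\iota c\notin T_2^+$. The second part of $P^+$ shows that $0$ is reached.

Let $c$ be reached. The first part of $N$ gives $\iota c\in T_1^-$. The second part of $P^-$ then gives $c\in G$, and its first part gives $\iota c\notin T_j^-$ for some $j\in\{2,3\}$. By the second part of $N$ we have $\iota\varphi_j(c)\in T_1^+$. By the first part of $P^+$, the point $\varphi_j(c)$ is reached.

We obtain a run with $\iota c^k\in T_1^+$ for $k\ge1$, and $c_1^k=k$. If it were not successful, the sequence $(\iota c^k)$ would have a limit point $u\in T_1^+$ with $u_1=0$ and $u_2>0$. The third part of $P^+$ excludes this. □

**Lemma 5.3.** *If the machine has a stable successful run, then the system has a strong splitting.*

**Proof.** *Step 1. The splitting.* Let $Q_k(r)=\{c\mid\|c-c^k\|_\infty\le r\}$, and let $r_i=\frac14-\frac1{i+5}$ for $i\ge0$. Define closed subsets of $U$ by
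$$T_1^+=\operatorname{cl}\bigcup_k\iota Q_k(r_{2k}),\qquad T_2^+=U\setminus\bigcup_k\iota\operatorname{int}Q_k(r_{2k+1}),\qquad T_3^+=\emptyset,$$
$$T_1^-=\operatorname{cl}\bigcup_k\iota Q_k(r_{2k+1}),\qquad T_j^-=U\setminus\bigcup_{k:\,j_k=j}\iota\operatorname{int}Q_k(r_{2k+2}),\quad j=2,3.$$
Since the run is successful, the points added by the two closures satisfy $u_1=u_2=0$.

Let $N^\pm$ be the closed set of pairs $(y^+,y^-)\in N$ with $y^\pm\in\bigcup_jv_j(T_j^\pm)$. We have $T_2^+\cup T_1^-=U$. If $c\in G$ and $\iota c\notin T_j^-$ with $j\in\{2,3\}$, then $c\in Q_k(r_{2k+2})$ for some $k$ with $j_k=j$. By stability $\varphi_j(c)\in Q_{k+1}(r_{2k+2})$, so $\iota\varphi_j(c)\in T_1^+$. Hence $N^+\cup N^-=N$.

*Step 2. An estimate.* Let $i\in\{2k,2k+1\}$, $u\in\iota Q_k(r_i)$ and $u^0,u'\in U$. We claim that
$$\|u-u^0\|\le\varepsilon u_1^4,\quad\|u'-u^0\|\le\varepsilon(u_1')^4\quad\Longrightarrow\quad u'\in\iota\operatorname{int}Q_k(r_{i+1}). \tag{17}$$
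Indeed, $u_1'\le2u_1^0\le4u_1$ and $u_1\le1/(k+1)$, so $\|u-u'\|\le257\varepsilon(k+1)^{-4}$. Every coordinate $u_l$ is at least $1/(L(k+1))$. Hence $u_l'\ge u_l/2$ and
$$\Big|\frac1{u_l}-\frac1{u_l'}\Big|\le\frac{514\,\varepsilon L^2}{(k+1)^2}<\frac1{42(k+1)^2}\le r_{i+1}-r_i.$$
This proves (17).

Say that $u^0$ is *far from* a set $T$ if $\|u-u^0\|^2\ge\delta(u)$ for all $u\in T$. We claim that for each point $p(J,u^0)$ listed in $P^\pm$ there is $j\in J$ such that
$$u^0\text{ is far from }T_j^\pm. \tag{18}$$
If $u^0$ is not far from $T_1^+$, a point $u$ witnessing this has $u_1>0$, so it lies in some $\iota Q_k(r_{2k})$. By (17), $u^0$ is then far from $T_2^+$. This applies in particular to $u^0=\iota0\in T_1^+$, and settles (18) for $P^+$.

If $u^0$ is not far from $T_1^-$, then (17) shows in the same way that $u^0$ is far from $T^-_{j_k}$ for some $k$. Taking $u'=u^0$ in (17), we also see that $u^0$ is interior to $\iota G$, so it does not occur in the second part of $P^-$. This settles (18) for $P^-$.

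*Step 3. Supporting functions.* Given three functions $\psi_j(u)=\|u\|^2+(\text{an affine function})$, there is an affine function $\ell$ on $\mathbb R^{21}$, with coefficient $1$ at $y_{21}$, such that $\ell(v_j(u))=\psi_j(u)$ for $j=1,2,3$. Its other coefficients are those of $\psi_1-\|u\|^2$, $\psi_2-\psi_1$ and $\psi_3-\psi_1$. Adding $Mu_1$ to all three functions adds $My_1$ to $\ell$. In each case below, $\ell$ has the form (7) with $\gamma=10$. Let $y^0\in Y^\pm\cup P^\pm$.

If $y^0=v_j(u^0)$, take $\psi_i(u)=\|u-u^0\|^2$ for all $i$. The required properties are clear.

If $y^0=p(J,u^0)$, choose $j\in J$ as in (18). Let $\delta_0\le\delta$ be the affine function tangent to the convex function $\delta$ at $u^0$. Take
$$\psi_j(u)=\|u-u^0\|^2-\delta_0(u),\qquad\psi_i(u)=\|u-u^0\|^2\quad(i\ne j).$$
Then $\ell(y^0)=0$, and $\ell\ge0$ on $Y^\pm$ by (18). We have $\ell(p(J',u))\ge\|u-u^0\|^2$ for all $J'$ and $u$. On the third part of $P^+$ we have $\ell\ge0$, because $\delta(u)=0$ there.

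It remains to consider $y^0=v_1(u^0)+(u_2^0)^2\omega\in P^+$ with $u_1^0=0$ and $u_2^0>0$. Take
$$\psi_1(u)=\|u-u^0\|^2+(u_2^0)^2-2u_2^0u_2+Mu_1,\qquad\psi_2(u)=\psi_3(u)=\|u-u^0\|^2+1+Mu_1.$$
Then $\ell(y^0)=0$. Since $\psi_1(u)\ge-u_2^2\ge-1$ and $\psi_2\ge1$ on $U$, the function $\ell$ is nonnegative on $P^+$ and on $v_2(T_2^+)$. The points of $T_1^+$ with $u_1=0$ have $u_2=0$, so $\psi_1$ is positive at them. By compactness, $\psi_1\ge0$ on all of $T_1^+$ when $M$ is large enough. □

**Theorem 5.4.** *Let $n\ge48$. There is a polytope $W$ such that with every machine one can associate a function $h$ on $\mathbb R^n$ of the form (4) with the following properties.*

(a) *If the machine has a stable successful run, then $h$ has a minimal exhauster.*

(b) *If $h$ has a minimal exhauster, then the machine has a successful run.*

(c) *A first-order formula over the ordered field $\mathbb R$ defining $h$ can be computed from the vectors $m_{ij}$ and formulas defining the sets $G_i$. It contains no real parameters other than theirs.*

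**Proof.** For $n=48=2\cdot21+6$ take the function of the above system. Then (a) follows from Lemma 5.3 and Theorem 4.3, and (b) follows from Theorem 4.2 and Lemma 5.2.

All constants of the construction are rational. Images, closures and support functions are first-order definable, and so are convex hulls, by Carathéodory's theorem. This gives (c).

For larger $n$, append zero coordinates to the points of $B$ and of the sets $W_t$. This changes neither (5) nor Definition 3.2. □

## 6. Proofs of the main theorems

We begin with the upper bound.

**Lemma 6.1.** *A minimal exhauster of a continuous p.h. function $h$ is at most countable. The statement that a sequence $(C_k)$, possibly with repetitions, enumerates a minimal exhauster of $h$ is arithmetical in the values of $h$ and of the functions $\sigma_{C_k}$ on $\mathbb Q^n$.*

**Proof.** By Lindelöf's theorem, countably many of the open sets $\{(g,r)\mid\sigma_C(g)<r\}$, $C\in E$, have the same union as all of them. So every exhauster contains a countable one.

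By Dini's theorem, $(C_k)$ enumerates an exhauster if and only if $\sigma_{C_k}\ge h$ for all $k$ and, for each rational $\eta>0$, there is $l$ with
$$\min_{k\le l}\sigma_{C_k}\le h+\eta\|\cdot\|.$$
These inequalities need only be tested on $\mathbb Q^n$. Applying the same test to the families $\{C_l\mid C_l\ne C_k\}$ expresses minimality by inclusion.

By separation, a majorant $C$ is minimal if and only if no set $\{v\in C\mid(v,x)\le r\}$ with rational $x$ and rational $r<\sigma_C(x)$ is a majorant. By the minimax theorem,
$$\sup\{(v,g)\mid v\in C,\ (v,x)\le r\}=\inf_{s\ge0}\big(\sigma_C(g-sx)+sr\big).$$
So the condition says that for all such $x$ and $r$ there are rational $g$ and $s\ge0$ with $\sigma_C(g-sx)+sr<h(g)$. Now apply Lemma 2.2. □

A function on $\mathbb Q^n$ is the restriction of a support function exactly when it is subadditive and homogeneous with respect to nonnegative rationals. This condition is arithmetical too. Therefore
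$$\text{the existence of a minimal exhauster is a }\Sigma^1_1\text{ property of }h|_{\mathbb Q^n}. \tag{19}$$
In particular, it defines an analytic set.

For the lower bounds we use *programs* with four nonnegative integer counters $c_2,c_3,c_4,c_5$, initially zero. A program is a finite list of instructions numbered from $0$. An instruction does one of the following and, unless it aborts, specifies the next instruction.

- Increase a counter by one.
- Branch according to whether a counter is zero, and decrease it if it is not.
- Choose nondeterministically between two instructions.
- *Check* that $|c_3-\theta c_2|<2$, where $\theta\in[0,1]$ is a real constant, and abort if this fails.
- Abort.

By Minsky's theorem [12], the two counters $c_4,c_5$ suffice to simulate any Turing machine step by step. A program can therefore carry out any nondeterministic algorithm while operating directly on $c_2$ and $c_3$. It can *guess* an integer by counting until it chooses to stop. A guess may go on forever, but $c_2$ does not change during it.

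Every program gives a machine, in which $c_1$ counts the steps and $c_6$ is the number of the current instruction. To instruction $l$ we assign the region
$$\{c\in(-\tfrac12,\infty)^6\mid|c_6-l|<\tfrac12\}.$$
For a zero test of $c_i$ we divide it into the parts $c_i<\frac12$ and $c_i>\frac12$. For a check we intersect it with $\{|c_3-\theta c_2|<2\}$, and for an abort we omit it. The resulting sets are the $G_i$. The vectors $m_{i2},m_{i3}$ record the effect of the instruction, and they coincide unless it is a choice.

The runs of this machine are exactly the infinite computations of the program. A run is stable if all its checks are passed with $|c_3-\theta c_2|\le1$.

**Proof of Theorem 2.6.** By the Tarski–Seidenberg theorem one can decide whether a formula defines a continuous p.h. function, and compare its values at rational points with rational numbers. So the problem is $\Sigma^1_1$ by (19).

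By Kleene's normal form theorem [15, Chapter 16], for every $\Sigma^1_1$ set $I\subset\mathbb N$ there is a uniformly computable sequence of trees $T_i$ of finite sequences of natural numbers such that $i\in I$ if and only if $T_i$ has an infinite branch.

Given $i$, consider the following program, which uses no checks. In round $k=1,2,\dots$ it guesses $\nu_k$, aborts if $(\nu_1,\dots,\nu_k)\notin T_i$, and otherwise increases $c_2$. All its runs are stable, and a successful one exists if and only if $i\in I$. Theorem 5.4 and quantifier elimination now produce, computably in $i$, a function of the form (4) defined over $\mathbb Q$ that has a minimal exhauster if and only if $i\in I$. □

**Proof of Theorem 2.5.** If (ii) holds, the map $a\mapsto h_a|_{\mathbb Q^n}$ is Borel, so $A$ is analytic by (19).

Conversely, let $A$ be analytic. If $A=\emptyset$, apply Theorem 5.4 to a program that loops without changing $c_2$. Otherwise $A=f(\mathbb N^{\mathbb N})$ with $f$ continuous. For a sequence $w$ of length $k\ge1$ let $A_w=\{f(\nu)\mid\nu\text{ extends }w\}$. Choose a closed interval $I_w\supset A_w$ with rational endpoints and length at most $\operatorname{diam}A_w+1/k$. For each $\nu$, the intervals $I_{(\nu_1,\dots,\nu_k)}$ contain $f(\nu)$, and their lengths tend to zero.

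Encode the list of all the intervals $I_w$ by a sequence $\epsilon_i\in\{0,1\}$, and put $\theta=\sum_{i\ge1}2\epsilon_i3^{-i}$. The first $i$ terms of the sequence can be computed from any rational approximation of $\theta$ with error less than $3^{-i}/2$.

A program can approximate $\theta$ with error less than a given rational $\eta>0$. It raises $c_2$ above $2/\eta$, guesses a new value of $c_3$, and performs the check with the constant $\theta$. If the check is passed, then $|c_3/c_2-\theta|<\eta$. Some guess passes it with $|c_3-\theta c_2|\le1$. The parameter $a\in[0,1]$ can be approximated in the same way.

Consider the program that does the following in round $k$. It guesses $\nu_k$ and reads the interval $I_{(\nu_1,\dots,\nu_k)}$ from $\theta$. It then obtains a rational $a_k$ with $|a_k-a|<1/k$, and aborts unless $a_k$ is within $1/k$ of that interval.

In each round $c_2$ is increased only finitely many times, and after round $k$ it exceeds $2k$. So a run is successful exactly when it completes every round. In that case $a$ is within $2/k$ of $I_{(\nu_1,\dots,\nu_k)}$ for every $k$, and hence $a=f(\nu)\in A$. Conversely, if $a=f(\nu)$, then guessing this $\nu$ and the nearest integer values of $c_3$ gives a stable successful run.

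The sets $G_i$ of the corresponding machine depend semialgebraically on $a$, and the vectors $m_{ij}$ do not depend on $a$. Theorem 5.4 gives the required family $h_a$. □

**Proof of Corollary 2.7.** (a) The set is analytic by (19). By Theorem 2.5, its preimage under a suitable Borel map $a\mapsto h_a$ is an analytic set that is not Borel.

(b) By a theorem of Kleene [13, 4D.3], if $\Phi$ is arithmetical, then the set of $i$ such that $\Phi(i,Z)$ holds for some hyperarithmetical $Z$ has a $\Sigma^1_1$ complement. If (b) were false, this and Lemma 6.1 would show that the $\Sigma^1_1$-complete problem of Theorem 2.6, for functions of the form (4), has a $\Sigma^1_1$ complement. This is impossible, since the class $\Sigma^1_1$ is not closed under complements.

(c) Apply the construction in the proof of Theorem 2.6 to the tree of all sequences whose length $k$ is such that none of the first $k$ proofs in ZFC ends in a contradiction. □

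**Remark 6.2.** For our functions the family of all the polytopes $C(b,s)$ is an explicitly given exhauster, with compact semialgebraic parameter set $B\times[-1,1]$. By Theorem 3.3, it contains an exhauster that is minimal by inclusion exactly when $h$ has a minimal exhauster. Thus, for $n\ge48$, it is also undecidable whether a given exhauster can be reduced to a minimal one, in either sense of Definition 2.1.

## 7. Summary

For the maximum of a sublinear and a superlinear function, the existence of a minimal exhauster has a simple criterion. We have shown that in dimensions $n\ge48$ one further term, a minimum of two linear functions, makes the problem as complicated as it is for arbitrary continuous p.h. functions. In these dimensions no Borel condition characterizes existence and no algorithm decides it. Even when a minimal exhauster is known to exist, there may be none that an algorithm can produce.

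We have not tried to optimize the number $48$, and our results do not settle the dimensions $2\le n\le47$. In particular, we do not know whether the problem is decidable for semialgebraic functions in the plane. The complexity of deciding whether a function has exactly one minimal exhauster is also left open.
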